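# On the Limits of Composition for Noise-Free Min-hash with Public Hash Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choi, Dachman-Soled, Liang, Liu and Yerukhimovich showed that the min-hash match count achieves distributional differential privacy (DDP) without added noise, even with $k$ public hash functions and a polynomial-size universe. They also noted that the guarantee composes a bounded number of times, with $\epsilon$ growing linearly. We determine how far this composition bound can be improved.

We consider $T$ executions with fresh hash functions on the same two sets, whose sizes and intersection are $\Theta(n)$. The $n$ secret elements are uniform in a polynomial-size universe. Hash-independent leakage leaves them $H\ge(1+\gamma)n\lg n$ bits of entropy, and $n^\gamma\le k\le n^{1-\gamma}$, for a constant $\gamma>0$.

Against unbounded adversaries, the limit is $T^*=2H/\lg k$ executions. For balanced leakage, $(1+\gamma)T^*$ executions reveal the whole set. For every leakage, the entire transcript of $T\le(1-\gamma)T^*$ executions is $(\epsilon,\delta+\mathsf{negl})$-DDP with $\epsilon=O(\sqrt{T\ln(1/\delta)/n})+o(1)$. Constant $\epsilon$ with negligible $\delta$ is achievable exactly when $T=o(n/\lg n)$, and the matching attack runs in polynomial time.

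Without leakage, we find the limiting privacy curve below $T^*$ and show that the collapse takes a single execution. There is a stopping time at which every adversary has probability $o(1)$ of naming even one secret element. One execution later, all the elements are determined with probability $1-o(1)$.

## 1 Introduction

**Noise-free min-hash.** Min-hash [5] estimates the Jaccard index $J=|A\cap B|/|A\cup B|$ by counting how many of $k$ random hash functions have the same minimum on $A$ and on $B$. Choi et al. [6] study a two-party protocol $\pi_{\mathsf{PH}}$ that publishes the hash functions and this count. Their Theorem 3 shows that it satisfies DDP [3] when the secret part $R=B\setminus A$ is a random $n$-subset of a universe of size $n\ell$. The theorem needs $\ell=\Omega(n^3)$ and allows almost a ninth of the entropy of $R$ to leak.

**Motivation.** The only noise in this protocol is the secret itself, and every execution uses some of it up. The note on composition in [6] treats each count as $\lg k$ further bits of leakage. This gives $(T\epsilon,T\delta)$-DDP for $T=O(n\lg\ell/\lg k)$ executions. It leaves open whether either the limit on $T$ or the linear growth is necessary.

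> *How many executions can one secret set sustain, and how does its privacy end?*

Throughout, the executions use the same inputs and fresh hash functions. The sets $A$ and $A\cap B$ have size $\Theta(n)$, the universe has polynomial size, and $n^\gamma\le k\le n^{1-\gamma}$. The leakage is independent of the hash functions and leaves $H\ge(1+\gamma)n\lg n$ bits of entropy. This includes the entropy range of [6, Theorem 3]. We put
$$T^*=2H/\lg k .$$

**A limit on composition.** Our first result is an attack by exhaustive search.

**Theorem 1 (Informal).** *If the leakage is absent or balanced, then $(1+\gamma)T^*$ executions determine the honest set. Against unbounded adversaries, DDP then fails for every finite $\epsilon$.*

Thus no information-theoretic argument can improve the order $n\lg\ell/\lg k$.

**Privacy up to the limit.** One might expect the privacy loss to diverge as the entropy runs out. Our main technical result is that it stays bounded, for each fixed $\delta$.

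**Theorem 2 (Informal).** *For arbitrary leakage and $T\le(1-\gamma)T^*$, the $T$ executions together are $(\epsilon,\delta+\mathsf{negl})$-DDP with $\epsilon=O(\sqrt{T\ln(1/\delta)/n})+o(1)$.*

Without leakage, $T^*$ is at least $18$ times the number of executions that the accounting of [6] allows. Moreover, for fixed $\delta$, the total loss over $\Theta(n)$ executions is $O(1)$ rather than $\Theta(n)$.

**Efficient adversaries.** The square-root growth cannot be avoided, even against polynomial-time adversaries.

**Theorem 3 (Informal).** *Constant $\epsilon$ with negligible $\delta$ holds if and only if $T=o(n/\lg n)$. Without leakage, for $T=\Theta(n)$ below $(1-\gamma)T^*$, a target in $A\setminus B$ asymptotically has the privacy curve of a Gaussian mechanism with parameter $\sqrt{T/(Jn)}$. After $O(n\lg n)$ executions the whole set can be recovered. All three attacks run in polynomial time.*

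So $k$ controls how long the guarantee lasts, but does not appear in the limiting privacy curve.

**The last execution.** Theorems 1 and 2 leave a window around $T^*$. In a given run, the transition is as narrow as it can be.

**Theorem 4 (Informal).** *Without leakage, there is a stopping time $\tau\approx T^*$ with two properties. After $\tau$ executions, every adversary names an element of $R$ with probability $o(1)$. After $\tau+1$ executions, $R$ is determined with probability $1-o(1)$.*

**On the proof of Theorem 2.** Advanced composition [11] does not apply directly, because all executions draw their noise from the same $R$. We instead compare the whole view with an *ideal* view, in which most of the uncertainty comes from elements whose hash values the adversary never sees. Ideal executions are independent.

We expand the likelihood ratio of the two views by the number of secret elements that each term involves. High moments control the terms of bounded degree, which makes the failure probability negligible. Second moments control the others. Leakage is handled by two nested partitions of the source. The first preserves almost all the entropy and controls the high degrees. The second loses much more entropy, but is used only for the low degrees, where total entropy plays no role.

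**Adversary model.** The adversary is the semi-honest holder of $A$ and knows $A\cap B$. We analyze the functionality computed by $\pi_{\mathsf{PH}}$. Our privacy bounds are statistical, so a secure realization gives computational DDP as in [6].

The attacks of Theorems 1 and 4 make polynomially many oracle queries but take exponential time. They do not by themselves refute computational DDP. We do not treat adaptively changing inputs or entropy below $n\lg n$.

## 2 Related Works

**Noiseless privacy.** Privacy from adversarial uncertainty was studied by Bhaskar et al. [4] and by Bassily et al. [3]. These notions lack a general composition theorem. For noise-free min-hash with public hash functions, the note in [6] is the only composition bound we know of. The limiting curve in Theorem 3 is that of the Gaussian mechanism [2, 10].

**Reconstruction and tracing.** Dinur and Nissim [9] showed that many accurate answers allow reconstruction. Our exhaustive-search attack follows the union-bound argument for coin weighing of Erdős and Rényi [13]. Our efficient recovery algorithm is a correlation test of the kind used in tracing attacks [12].

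**All-or-nothing transitions.** The closest technical work concerns sparse inference. Reeves, Xu and Zadik [17] proved a sharp threshold for sparse linear regression with a conditional second moment method, which we also use. Related thresholds are known for group testing [7, 19]. Niles-Weed and Zadik [16] treat noiseless channels with a constant-size output alphabet. There the threshold is the entropy of the signal divided by the entropy of one output, and $T^*$ has the same form.

These works locate thresholds within a factor $1\pm o(1)$, and they bound estimation error or detection advantage. DDP needs multiplicative closeness with negligible failure probability, here under arbitrary leakage. Theorem 4 also locates the transition at one measurement.

## 3 Preliminaries

**Notations.** We write $\lg=\log_2$ and $B_{+x^*}=B\cup\{x^*\}$. A constant $\gamma\in(0,1/2)$ is fixed and $n\to\infty$. The security parameter is polynomially related to $n$, and $\mathsf{negl}$ means $n^{-\omega(1)}$. All estimates are uniform over the sets, distributions and leakage functions involved. We set
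$$\lambda=(\ln n)^{2/3},\qquad \eta=1/\ln\ln n,\qquad \epsilon_0=n^{-\gamma/8},\qquad T_0=\lceil 4n/\gamma^2\rceil .$$

**Hash functions in the random oracle model.** As in [6], hash values are independent and uniform in $[0,1]$. An *execution* on $(A,B)$ draws new functions $h_1,\dots,h_k$, publishes them, and outputs
$$c=|\{j:\min h_j(A)=\min h_j(B)\}|.$$
Iteration $j$ is a match exactly when the element of $A\cup B$ with the smallest hash lies in $A\cap B$.

**Definition 1 (Admissible setting).** *A setting is admissible if the following hold.*

1. *$n^\gamma\le k\le n^{1-\gamma}$.*
2. *$I\subset A$ are fixed sets with $\gamma n\le|I|<|A|\le n/\gamma$.*
3. *$\mathcal U$ is disjoint from $A$ and has size $N\le n^{1/\gamma}$. The honest set is $B=I\cup R$, where $R$ is a uniform $n$-subset of $\mathcal U$.*
4. *The leakage $Z(R)\in\{0,1\}^L$ is a fixed function of $R$, and $H:=\lg\binom Nn-L\ge(1+\gamma)n\lg n$.*

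*The leakage is balanced if each of its values is taken by at most $2^{H+1}$ sets.*

For example, the last $L$ bits of the lexicographic rank of $R$ are balanced. In an admissible setting,
$$(1-\gamma)T^*\ge 2n,\qquad 2T^*\le T_0,\qquad N/n\ge n^{1+\gamma}/e .$$

**Distributional differential privacy.** We write $P\approx_{\epsilon,\delta}P'$ if $P(\mathcal E)\le e^\epsilon P'(\mathcal E)+\delta$ and $P'(\mathcal E)\le e^\epsilon P(\mathcal E)+\delta$ for all events $\mathcal E$.

**Definition 2 (DDP of $T$ executions).** *The view consists of $Z(R)$, the $T$ counts, and all hash values on $A\cup\mathcal U$. For a target $x^*\in A\cup\mathcal U$, let $\mathsf{view}^0_T$ and $\mathsf{view}^1_T$ be its laws when the honest input is $B$ and $B_{+x^*}$, respectively. The executions are $(\epsilon,\delta)$-DDP if $\mathsf{view}^0_T\approx_{\epsilon,\delta}\mathsf{view}^1_T$ for every target.*

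**Sums of independent variables.** The next four lemmas are standard tools. Appendix A proves them in the forms we need.

**Lemma 1.** *Let $\xi_j\in\{-1,0,1\}$ be independent, and let $s=\sum_j\Pr[\xi_j=0]\Pr[\xi_j\ne0]$. Every value of $\sum_j\xi_j$ has probability at most $(1+s/2)^{-1/2}$.*

**Lemma 2.** *Let $q$ be the law of a sum of independent Bernoulli variables, with mean $\bar c$ and variance $\sigma^2\to\infty$. Uniformly over integers $c$ for which $y=(c-\bar c)/\sigma$ satisfies $|y|\le\sigma^{1/4}$,*
$$\ln\frac{q(c)}{q(c+1)}=\frac y\sigma+O\Big(\frac{1+y^2}{\sigma^2}\Big),\qquad q(c)=(1+o(1))\frac{e^{-y^2/2}}{\sqrt{2\pi}\,\sigma}.$$

**Orthogonal components.** Let $(g_x)_{x\in\mathcal X}$ be independent of each other and of all other randomness, and let $\mathbb E_x$ average over $g_x$. The components
$$f^{=Y}=\prod_{x\in Y}(1-\mathbb E_x)\prod_{x\notin Y}\mathbb E_x\,f\qquad(Y\subseteq\mathcal X)$$
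are orthogonal and sum to $f$ [15].

**Lemma 3.** *For $d\ge2$, we have $\|f\|_d^2\le\sum_Y(d-1)^{|Y|}\|f^{=Y}\|_d^2$.*

**Spread distributions.** For a distribution $\mathcal D$ on $m$-sets, put $\mathcal D[Y]=\Pr_{R\sim\mathcal D}[Y\subseteq R]$. We call $\mathcal D$ *$K$-spread* [1] if $\mathcal D[Y]\le K^{-|Y|}$ for all $Y$. Independent samples $R,R'$ then satisfy
$$\Pr[|R\cap R'|\ge z]\le\sum_{|Y|=z}\mathcal D[Y]^2\le\binom mzK^{-z}.\tag{1}$$
In place of the spoiling lemma of [6], we use a version of the density-restoring partition of [14].

**Lemma 4.** *Let $\mathcal F$ be a family of $m$-sets with $m\le n$, and let $K\ge1$. All but a $2^{-n}$ fraction of $\mathcal F$ can be partitioned into pieces of size at least $(2K)^{-n}|\mathcal F|$ with the following property. Each piece has a core $C$ contained in all its members, and $R\setminus C$ is $K$-spread for $R$ uniform in the piece.*

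## 4 Our Bounds

All four theorems assume an admissible setting.

### 4.1 The Composition Threshold

**Theorem 1.** *Suppose the leakage is balanced and $T\ge(1+\gamma)T^*$. Exhaustive search recovers the honest input, whether it is $B$ or $B_{+x^*}$, with probability $1-\mathsf{negl}$. For every finite $\epsilon$, $(\epsilon,\delta)$-DDP requires $\delta\ge1-\mathsf{negl}$.*

**Theorem 2.** *For every leakage function, every $T\le(1-\gamma)T^*$ and every $\delta\in(0,1/2)$, the $T$ executions are $(\epsilon,\delta+\mathsf{negl})$-DDP with*
$$\epsilon=O\Big(\sqrt{T\ln(1/\delta)/n}+n^{-\gamma/8}\Big).$$

### 4.2 Polynomial-Time Attacks

Let $J=|I|/(|A|+n)$, and let $\Phi$ be the standard normal distribution function.

**Theorem 3.**

1. *If $T=o(n/\lg n)$, the executions are $(o(1),\mathsf{negl})$-DDP. If $T\ge\beta n/\lg n$ for a constant $\beta>0$, then for every constant $\epsilon$ a polynomial-time test forces $\delta\ge n^{-O(1)}$.*
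2. *Let $L=0$, $x^*\in A\setminus I$, $T\le(1-\gamma)T^*$ and $\sqrt{T/(Jn)}\to\mu>0$. For fixed $\epsilon>0$, the least $\delta$ with $\mathsf{view}^0_T\approx_{\epsilon,\delta}\mathsf{view}^1_T$ tends to*
$$\Phi(\mu/2-\epsilon/\mu)-e^\epsilon\,\Phi(-\mu/2-\epsilon/\mu).$$
*A polynomial-time test attains this limit.*
3. *A polynomial-time algorithm recovers $R$ from $O(n\lg n)$ executions on $(A,B)$ with probability at least $1-1/n$.*

### 4.3 Collapse in One Execution

Let $L=0$ and run the protocol on $(A,B)$. Let $q_t$ be the conditional law of the $t$-th count $c_t$ given the hash values on $A$. The adversary can efficiently compute the accumulated surprise
$$S_t=\sum_{s\le t}\lg\frac1{q_s(c_s)}.$$
Let $\tau$ be the first $t$ with $S_t\ge H-\frac12\lg k$, capped at $T_0-1$.

**Theorem 4.** *Let $L=0$. With probability $1-o(1)$ we have $\tau=(1+o(1))T^*$. Moreover:*

1. *Every algorithm given the view of the first $\tau$ executions outputs an element of $R$ with probability $o(1)$.*
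2. *With probability $1-o(1)$, $R$ is the only $n$-subset of $\mathcal U$ consistent with the first $\tau+1$ executions.*

## 5 Reconstruction: Proof of Theorem 1

**Lemma 5.** *Fix $B$ with $I\subseteq B\subseteq A\cup\mathcal U$ and $|B|=O(n)$. Let $B'$ range over sets of the same kind, and put $r=|B\triangle B'|$.*

*(a) One execution gives $B$ and $B'$ the same count with probability at most $(1+\alpha kr/n)^{-1/2}$, for a constant $\alpha>0$.*

*(b) The expected number of $B'$ with $1\le r\le2\eta n$ that agree with $B$ on the first $n$ executions is negligible.*

*Proof.* Let $\xi$ be the difference of the two match indicators in one iteration, and let $u=|A\cup B\cup B'|$. Consider the hashes of these $u$ elements. If the smallest is in $I$, then $\xi=0$. If the smallest is in $B\triangle B'$ and the second smallest is in $I$, then exactly one of the two sets matches. Hence
$$\Pr[\xi=0]\Pr[\xi\neq0]\ge\frac{|I|}{u}\cdot\frac{r|I|}{u^2}=\Omega(r/n),$$
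and Lemma 1 gives (a).

For $r\le2\eta n$, concavity gives
$$\ln(1+\alpha kr/n)\ge\frac r{2\eta n}\ln(1+2\alpha\eta k)\ge\frac{r\gamma\ln n}{4\eta n}.$$
There are at most $(2N)^r$ sets at distance $r$. The expectation in (b) is therefore at most $\sum_{r\ge1}(2Nn^{-\gamma/(8\eta)})^r$, which is negligible because $\eta\to0$. □

**The attack.** List the sets $I\cup R'$ and $I\cup R'\cup\{x^*\}$ with $Z(R')=Z(R)$, and keep those that reproduce all $T$ counts. There are at most $2^{H+2}$ candidates, and the true input survives.

Lemma 5(b) eliminates all other candidates within distance $2\eta n$ of the true input. By Lemma 5(a), each remaining candidate survives with probability at most
$$(2\alpha\eta k)^{-T/2}=2^{-(1-o(1))(T/2)\lg k}\le2^{-(1+\gamma/2)H}.$$
A union bound shows that only the true input survives, except with negligible probability.

Now take $x^*\in A\setminus I$. The event that every survivor contains $x^*$ has probability $0$ under $\mathsf{view}^0_T$ and probability $1-\mathsf{negl}$ under $\mathsf{view}^1_T$. This proves Theorem 1. □

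## 6 Real and Ideal Executions

### 6.1 Instances and Likelihood Ratios

Our analysis will give some secret elements to the adversary. An *instance* therefore consists of:

- a known set $B_0$ with $I\subseteq B_0\subseteq A\cup\mathcal U$ and $|B_0|\le|I|+n+1$;
- a set $\mathcal X\subseteq\mathcal U\setminus B_0$;
- an integer $m\in[\gamma^2n/5,\,n]$.

Within an instance, $R$ denotes an $m$-subset of $\mathcal X$ and the honest set is $B_0\cup R$.

**One execution.** Let $\omega$ denote the hash values outside $\mathcal X$, and let $g_x$ denote the hash values of $x\in\mathcal X$. Put $v_j=\min h_j(A\cup B_0)$. Let $e_j$ indicate that this minimum is attained in $A\cap B_0$.

For $Y\subseteq\mathcal X$ with $|Y|\le m$, let $q_Y$ be the law of a sum of independent Bernoulli variables with parameters
$$e_j(1-v_j)^{m-|Y|}\prod_{x\in Y}\mathbf 1[h_j(x)>v_j]\qquad(j\in[k]).\tag{2}$$
Whenever $Y\subseteq R$, this is the law of the count given $\omega$ and $g_Y$. We write $q=q_\emptyset$, with parameters $p_j$, mean $\bar c$ and variance $\sigma^2$. We also put
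$$y=(c-\bar c)/\sigma,\qquad f_Y=q_Y(c)/q(c).$$

**Typical executions.** Adapting a notion of [6], call iteration $j$ *good* if $e_j=1$ and $1/n\le v_j\le2/n$. This has probability at least $2\alpha_0$, for a constant $\alpha_0>0$.

Call $\omega$ *regular* if at least $\alpha_0k$ iterations are good and every $v_j$ is at most $1/k$. In a good iteration $p_j$ is bounded away from $0$ and $1$, so regularity gives $\sigma^2=\Theta(k)$. Call the execution *typical* if $\omega$ is regular and $|c-\bar c|\le\lambda\sqrt k$.

By Hoeffding's inequality, an execution fails to be typical with probability at most
$$e^{-\Omega(k)}+ke^{-\gamma n/k}+2e^{-2\lambda^2}=\mathsf{negl}.$$
In a typical execution, Lemma 2 gives $q(c)\ge e^{-O(\lambda^2)}$.

**Many executions.** We index executions by $t$ and let $g_x$ collect the values from all of them. The *transcript* is the sequence $(\omega_t,c_t)_t$. The number of executions is at most $T_0$. It may be fixed, or it may be a stopping time of the transcript.

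Let $P_R$ be the law of the hash values and counts for secret $R$. Let $Q$ be the *ideal* law, in which each $c_t$ is drawn from $q_t$ independently of $g$. The transcript has the same law under $Q$ and under every $P_R$. Expectations and norms are under $Q$ unless marked otherwise, and $\mathbb E_g$ averages over $g$ with the transcript fixed.

Let $\mathcal G$ be the event that all executions are typical. Put
$$S=\sum_t\lg\frac1{q_t(c_t)},\qquad F_Y=\prod_tf_{t,Y}.$$
From the definitions,
$$\frac{dP_R}{dQ}=F_R=2^S\,\mathbf 1[R\text{ reproduces the counts}],\qquad \mathbb E_xF_Y=F_{Y\setminus\{x\}}.\tag{3}$$
It follows that
$$\mathbb E_g[F_YF_{Y'}]=M(|Y\cap Y'|),\tag{4}$$
where $M(z)=\prod_tM_t(z)$ and $M_t(|Y|)=\mathbb E_gf_{t,Y}^2$. By Jensen's inequality, $1=M_t(0)\le M_t(1)\le\cdots$. Also by (3),
$$\varphi_Y:=\sum_{W\subseteq Y}(-1)^{|Y\setminus W|}F_W$$
is the $Y$-component of $F_{Y'}$ for every $Y'\supseteq Y$.

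### 6.2 Moment Bounds

Call a pair $R,R'$ *near* if $|R\setminus R'|<\eta n$, and *far* otherwise.

**Lemma 6.**

*(a) Uniformly for $z\le m-\eta n$, we have $\mathbb E[\mathbf 1_{\mathcal G}M(z)]\le n^{o(1)\cdot z}$.*

*(b) If the number of executions is fixed, $d\ge2$ is a constant and $|Y|\le d$, then $\mathbb E[\mathbf 1_{\mathcal G}F_Y^d]\le n^{o(1)}$.*

*(c) Let $\mathcal D$ be uniform on $2^{H'}$ sets. Let $\mathcal E$ be an event on which there are at least $n$ executions and $S\le H'-w$. Then*
$$\sum_{R,R'\text{ near}}\mathcal D(R)\mathcal D(R')\,\mathbb E[\mathbf 1_{\mathcal E}F_RF_{R'}]\le2^{1-w}.$$

*Proof.* (a) Let $z_0=\lfloor m-\eta n\rfloor$, and consider one typical execution. Orthogonality and symmetry give $M_t(z)=\sum_i\binom zia_i$, with $a_0=1$ and all $a_i\ge0$. For $i\ge1$ and $z\le z_0$ we have $\binom zi\le\frac z{z_0}\binom{z_0}i$. As in [15], this yields
$$M_t(z)\le1+\frac z{z_0}M_t(z_0).$$

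To bound $M_t(z_0)$, take $|Y|=z_0$. In each good iteration, the product of indicators in (2) equals $1$ with probability at least $(1-2/n)^n$, independently of the other iterations. In that case the parameter (2) is $1-\Theta(\eta)$. So $q_Y$ has variance $\Omega(\eta k)$, except with probability $e^{-\Omega(k)}$ over $g$. Lemma 1 and the identity $\mathbb E_gq_Y(c)=q(c)$ give
$$M_t(z_0)\le\frac{O(1)}{\sqrt{\eta k}\,q(c)}+\frac{e^{-\Omega(k)}}{q(c)^2}=\frac{O(1)}{\sqrt{\eta k}\,q(c)}.$$

Given $\omega$, at most $3\lambda\sqrt k$ counts are typical, so $\mathbb E[\mathbf 1_{\rm typical}/q(c)]\le3\lambda\sqrt k$. Define $\widetilde M_t(z)$ to be $M_t(z)$ in a typical execution and $1$ otherwise. We have shown
$$\mathbb E\widetilde M_t(z)\le1+O\Big(\frac{z\lambda}{n\sqrt\eta}\Big).\tag{5}$$
Continue the transcript to $T_0$ executions. The factors $\widetilde M_t(z)$ are independent and at least $1$, and $\mathbf 1_{\mathcal G}M(z)\le\prod_{t\le T_0}\widetilde M_t(z)$. This proves (a), because $T_0=O(n)$ and $\lambda/\sqrt\eta=o(\ln n)$.

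(b) Fix a typical execution and let $s=\lceil k^{1/4}\rceil$. Every $v_j$ is at most $1/k$. So the probability that $h_j(x)\le v_j$ for at least $s$ pairs $(x,j)\in Y\times[k]$ is at most $\binom{dk}sk^{-s}\le e^{-s}$.

Otherwise the parameters of $q_Y$ and $q$ differ by at most $s+d$ in total. Their means and variances then differ by $O(k^{1/4})$. Since $|y|=O(\lambda)$, Lemma 2 gives $f_Y=1+o(1)\le2$.

For a constant $C_d$ and all $a\ge0$,
$$a^d\le1+d(a-1)+C_d(a-1)^2+a^d\,\mathbf 1[a>2].$$
Using $\mathbb E_gf_Y=1$ and $f_Y\le1/q(c)\le e^{O(\lambda^2)}$, we get
$$\mathbb E_gf_Y^d\le1+C_d(M_t(|Y|)-1)+\mathsf{negl}.$$
Now apply (5) and multiply over the executions.

(c) By (3), $\mathbb E[\mathbf 1_{\mathcal E}F_RF_{R'}]=\mathbb E_{P_R}[\mathbf 1_{\mathcal E}F_{R'}]$. This is at most $2^{H'-w}$ times the probability that $R$ and $R'$ agree on the first $n$ executions. By Lemma 5(b), these probabilities sum to at most $2$ over the sets $R'$ near $R$, including $R$ itself. □

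## 7 DDP Below the Threshold: Proof of Theorem 2

In this section the number $T$ of executions is fixed. For $R\sim\mathcal D$, the real law $P=\mathbb E_RP_R$ has density
$$\Lambda=\mathbb E_RF_R=\sum_Y\mathcal D[Y]\,\varphi_Y$$
with respect to $Q$. Let $\Lambda^{\rm low}$ be the part of this sum with $|Y|\le m/2$.

### 7.1 The Low Degrees

**Lemma 7.** *If $\mathcal D$ is $n^{1+\gamma/2}$-spread and $T\le T_0$, then*
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,(|\Lambda^{\rm low}-1|-\epsilon_0)_+\big]=\mathsf{negl}.$$

*Proof.* Fix a constant $d\ge2$. Write $\mathbf 1_{\mathcal G}(\Lambda^{\rm low}-1)=U+V$, where $U$ contains the terms with $1\le|Y|\le d$. By (1),
$$\sum_{|Y|=z}\mathcal D[Y]^2\le n^{-\gamma z/2}.$$

The event $\mathcal G$ does not depend on $g$, so the functions $\mathbf 1_{\mathcal G}\varphi_Y$ are orthogonal. Since $\mathbb E_g\varphi_Y^2\le M(|Y|)$, Lemma 6(a) gives
$$\mathbb EV^2\le\sum_{z>d}n^{-\gamma z/3}\le n^{-\gamma d/3}.$$

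For $|Y|\le d$, Lemma 6(b) gives $\|\mathbf 1_{\mathcal G}\varphi_Y\|_d\le n^{o(1)}$. Lemma 3 then gives $\|U\|_d\le n^{-\gamma/4+o(1)}$.

Finally, $(|U+V|-\epsilon_0)_+\le|V|+(|U|/\epsilon_0)^d$. The expectation in the lemma is therefore at most $n^{-\gamma d/6}+n^{-\gamma d/8+o(1)}$. This holds for every constant $d$. □

### 7.2 Replacing the Real View

**Lemma 8.** *Let $n\le T\le T_0$, and let $\mathcal D$ be uniform on a family $\mathcal F$ of $m$-subsets of $\mathcal X$. Assume:*

1. *$\mathcal D$ is $n^{\gamma/4}$-spread.*
2. *$\lg|\mathcal F|\ge T\lg(3\lambda\sqrt k)+6n$.*
3. *All but a $2^{-n}$ fraction of $\mathcal F$ is partitioned into pieces with probabilities $\pi_i$ and cores $C_i$. Each piece is $n^{1+\gamma/2}$-spread after its core is removed, and $m_i:=m-|C_i|\ge\gamma^2n/5$.*

*Let $Q_i$ be the ideal law of the instance $(B_0\cup C_i,\ \mathcal X\setminus C_i,\ m_i)$. Then $P\approx_{2\epsilon_0,\mathsf{negl}}\sum_i\pi_iQ_i$.*

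*Proof.* We mark the objects of the $i$-th instance with $i$. By (2), $dQ_i/dQ=F_{C_i}$ and $F_{C_i}F^{(i)}_W=F_{C_i\cup W}$. Products with $F_{C_i}$ are read as zero where it vanishes.

Put $\widetilde\Lambda=\sum_i\pi_iF_{C_i}$. It suffices to show
$$\mathbb E\big(|\Lambda-\widetilde\Lambda|-\epsilon_0\widetilde\Lambda\big)_+=\mathsf{negl}.\tag{6}$$

*Restricting the transcript.* Let $\mathcal E=\mathcal G\cap\{S\le\lg|\mathcal F|-5n\}$. Given the $\omega_t$, at most $(3\lambda\sqrt k)^T$ count vectors lie in $\mathcal G$, and a vector with surprise $S$ has probability $2^{-S}$. So assumption 2 gives $Q(\mathcal G\setminus\mathcal E)\le2^{-n}$.

Since $\mathbb E_g\Lambda=1$ and $\mathbb E_g\widetilde\Lambda\le1$, the complement of $\mathcal E$ contributes a negligible amount to (6).

*Splitting the difference.* The unpartitioned sets contribute at most $2^{-n}$ to $\Lambda$ in $L^1$. Apart from them, $\Lambda-\widetilde\Lambda$ equals
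$$\sum_i\pi_iF_{C_i}\mathbf 1_{\neg\mathcal G_i}(\Lambda_i-1)\;+\;\sum_i\pi_iF_{C_i}\mathbf 1_{\mathcal G_i}(\Lambda_i^{\rm low}-1)\;+\;X,$$
where
$$X=\sum_i\pi_iF_{C_i}\mathbf 1_{\mathcal G_i}(\Lambda_i-\Lambda_i^{\rm low}).$$
The first sum has $L^1$ norm at most $2\sum_i\pi_iQ_i(\neg\mathcal G_i)=\mathsf{negl}$. By Lemma 7, applied under each $Q_i$, the second sum is at most $\epsilon_0\widetilde\Lambda$ in absolute value, up to a term of negligible $L^1$ norm. It remains to show that $\mathbb E[\mathbf 1_{\mathcal E}X^2]$ is negligible.

*The high degrees.* We bound all the pieces together, which lets us use the entropy of the whole family. Write $X=\mathbb E_{R\sim\mathcal D}X_R$. Here $X_R=0$ for unpartitioned $R$, and for $R$ in piece $i$,
$$X_R=\mathbf 1_{\mathcal G_i}F_{C_i}\sum_{Y\subseteq R\setminus C_i,\ |Y|>m_i/2}\varphi^{(i)}_Y .$$
This depends on $g$ only through $g_R$. Expanding each $\varphi_Y^{(i)}$ gives $|X_R|\le2^n\sum_{W\subseteq R}F_W$. By (4) and the monotonicity of $M$,
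$$\mathbb E_g|X_RX_{R'}|\le16^nM(|R\cap R'|).$$
The pairs $R,R'$ in $\mathbb E[\mathbf 1_{\mathcal E}X^2]$ fall into three classes.

- *Pairs with $|R\cap R'|\le\gamma^2n/10$.* Every $Y$ in the sum for $X_R$ contains some $x\notin R'$. Averaging over $g_x$ annihilates $\varphi^{(i)}_Y$ and affects no other factor. These pairs contribute $0$.
- *Other far pairs.* By (1) and assumption 1, they have total probability at most $2^nn^{-\gamma^3n/40}$. By Lemma 6(a), they contribute at most $32^n\,n^{-\gamma^3n/40+o(n)}$.
- *Near pairs.* By Lemma 6(c) with $w=5n$, they contribute at most $16^n\,2^{1-5n}$.

The total is negligible, which proves (6). □

### 7.3 Privacy of Ideal Executions

Fix an instance with $A\cap B_0=I$, and a target $x^*\notin B_0\cup\mathcal X$. Superscripts $0$ and $1$ refer to the known sets $B_0$ and $B_0\cup\{x^*\}$. The following calculation is proved in Appendix B.

**Lemma 9.** *There are a number $\nu=\Theta(1/n)$ and a function $\zeta$ of one execution's transcript with the following properties.*

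- *Under both $Q^0$ and $Q^1$, $\zeta=\ln(q^1(c)/q^0(c))$ except with negligible probability.*
- *$|\zeta|\le k^{-1/4}$.*
- *The mean of $\zeta$ is $(1+o(1))\nu/2$ under $Q^1$ and $-(1+o(1))\nu/2$ under $Q^0$. Its variance is $(1+o(1))\nu$ under both.*

*If $x^*\in A$, then $\nu=(|A\cup B_0|+m)/(|I|m)$.*

Ideal executions are independent. Let $T\le T_0$ and $\ln(1/\delta)\le(\ln n)^{3/2}$. Bernstein's inequality bounds $|\sum_t\zeta_t|$ under either law, except with probability $\delta/2$, by
$$\epsilon_1=O\Big(T\nu+\sqrt{T\nu\ln(1/\delta)}+k^{-1/4}\ln(1/\delta)\Big)=O\Big(\sqrt{T\ln(1/\delta)/n}+\epsilon_0\Big).$$
Consequently
$$Q^0\approx_{\epsilon_1,\ \delta/2+\mathsf{negl}}Q^1.\tag{7}$$

### 7.4 Completing the Proof

We may assume $\ln(1/\delta)\le(\ln n)^{3/2}$, since $e^{-(\ln n)^{3/2}}$ is itself negligible. Then $e^{\epsilon_1}\le n$.

Partition the $n$-subsets of $\mathcal U$ by their leakage value and by whether they contain $x^*$. Classes with fewer than $2^{H-n}$ members have total probability at most $2^{1-n}$, and we discard them. On classes where $x^*\in B$, the two views coincide.

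Apply Lemma 4 with $K=n^{\gamma/4}$ to each remaining class. Every resulting piece $\mathcal F$ satisfies
$$\lg|\mathcal F|\ge H-2n-\tfrac\gamma4n\lg n\ge(1-\gamma/3)H .$$
Move its core into $B_0$, and apply Lemma 4 again with $K=n^{1+\gamma/2}$. Every second-level piece has entropy at least
$$H-3n-(1+\tfrac{3\gamma}4)n\lg n\ge\tfrac\gamma5n\lg n .$$
This entropy is at most $m_i\lg N$, so $m_i\ge\gamma^2n/5$.

For $T'=\lfloor(1-\gamma)T^*\rfloor$ executions,
$$T'\lg(3\lambda\sqrt k)+6n\le(1-\gamma)H+O(n\lg\lg n)\le\lg|\mathcal F|.$$
So Lemma 8 applies to $\mathcal F$, both with and without $x^*$ in the known set, and with the same partition. Its conclusion passes to $T\le T'$ by dropping executions. Together with (7), this gives
$$P^0\ \approx_{2\epsilon_0,\mathsf{negl}}\ \sum_i\pi_iQ_i^0\ \approx_{\epsilon_1,\delta/2+\mathsf{negl}}\ \sum_i\pi_iQ^1_i\ \approx_{2\epsilon_0,\mathsf{negl}}\ P^1 .$$
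Since $e^{\epsilon_1}\le n$, we obtain $P^0\approx_{\epsilon_1+4\epsilon_0,\ \delta+\mathsf{negl}}P^1$.

The leakage is constant on each $\mathcal F$, and all discarded sets together have negligible probability. Averaging over $\mathcal F$ proves Theorem 2. □

## 8 Efficient Attacks: Proof of Theorem 3

We use the instance $(I,\mathcal U,n)$.

**Part 1.** If $T=o(n/\lg n)$, apply Theorem 2 with $\ln(1/\delta)=\sqrt{n\ln n/T}$. Then $\delta$ is negligible and $\epsilon=o(1)$.

For the attack, take $x^*\in A\setminus I$. The adversary uses only the transcript, whose real and ideal laws agree. It computes $q^0_t(c_t)$ and $q^1_t(c_t)$ by dynamic programming.

Let $r=\lceil C\lg n\rceil$ for a constant $C$. Use $r$ blocks of $\lfloor\beta n/(r\lg n)\rfloor$ executions each. Under $Q^1$, the sum of $\zeta_t$ over a block has nonnegative mean and variance $V=\Theta(\beta/(r\lg n))$. Since $k^{-1/4}=o(\sqrt V)$, the Berry–Esseen theorem shows that this sum exceeds $\sqrt V$ with probability at least $1/8$.

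With probability at least $8^{-r}=n^{-O(1)}$, this happens in every block. The total is then at least $r\sqrt V=\Omega(\sqrt{\beta C})$, which exceeds $\epsilon+1$ for large $C$.

Let $\mathcal E$ be the event that the log-likelihood ratio of these executions is at least $\epsilon+1$. Then $Q^0(\mathcal E)\le e^{-\epsilon-1}Q^1(\mathcal E)$, so
$$\delta\ge Q^1(\mathcal E)-e^\epsilon Q^0(\mathcal E)\ge(1-1/e)(8^{-r}-\mathsf{negl})=n^{-O(1)}.$$

**Part 2.** Lemma 9 gives $\nu=1/(Jn)$. By the central limit theorem, the log-likelihood ratio $\Gamma=\ln(dQ^1/dQ^0)$ converges in law to $\mathcal N(\mu^2/2,\mu^2)$ under $Q^1$. The same holds for $-\Gamma$ under $Q^0$. The least $\delta$ for the ideal laws is
$$\max\big\{\mathbb E_{Q^1}(1-e^{\epsilon-\Gamma})_+,\ \mathbb E_{Q^0}(1-e^{\epsilon+\Gamma})_+\big\}.$$
The integrands are bounded and continuous, so this tends to the stated Gaussian expression.

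The efficient test $\Gamma>\epsilon$ uses only the transcript, so it attains the same limit on the real views. For the converse, the uniform distribution is $(N/n)$-spread. Lemma 8 therefore applies at $T'$ with one piece and an empty core, and gives $P^b\approx_{2\epsilon_0,\mathsf{negl}}Q^b$ for $b=0,1$. The Gaussian expression is continuous in $\epsilon$, which gives the matching upper bound.

**Part 3.** Fix $R$ and $x\in\mathcal U$. In one execution, let $b_j$ be the match indicator and put $\xi_j=v_j-\mathbf 1[h_j(x)\le v_j]$. The adversary can compute
$$W=\Big(\sum_j\xi_j\Big)(c-\bar c).$$
The pairs $(\xi_j,\,b_j-p_j)$ are independent and centered, and $\mathbb E\xi_j^2\le\mathbb Ev_j=O(1/n)$. Hence
$$\mathbb EW=k\,\mathbb E[\xi_j(b_j-p_j)],\qquad\mathbb EW^2\le3k^2\,\mathbb E\xi_j^2=O(k^2/n).$$

If $x\notin R$, the mean is $0$. If $x\in R$, then $\xi_jb_j=v_jb_j$ and $\mathbb E[\xi_jp_j]=0$, so the mean is $kJ/(|A|+n+1)=\Theta(k/n)$.

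By Chebyshev's inequality, an average over $O(n)$ executions decides whether $x\in R$ with error at most $1/4$. A majority over $O(\lg n)$ batches reduces the error to $1/(nN)$. A union bound over $x$ finishes the proof. □

## 9 The Last Execution: Proof of Theorem 4

We again use the instance $(I,\mathcal U,n)$, with $\mathcal D$ uniform. Put $w=(\lg k)^{1/4}$. The steps of $S_t$ have size about $\frac12\lg k$, so the walk is unlikely to land close to $H$.

**Lemma 10.** *With probability $1-o(1)$, we have $\tau=(1+o(1))T^*$, $S_\tau\le H-w$ and $S_{\tau+1}\ge H+w$.*

*Proof.* Let $\xi_t=\lg(1/q_t(c_t))-\frac12\lg k$ in a typical execution, and $\xi_t=0$ otherwise. These variables are independent and identically distributed. In a typical execution, Lemma 2 gives
$$\xi_t=\tfrac12\lg(2\pi\sigma_t^2/k)+\tfrac{\lg e}2y_t^2+o(1).$$
Given a regular $\omega_t$, the variable $y_t$ is asymptotically standard normal and has uniformly sub-Gaussian tails. Therefore $\xi_t\ge-O(1)$, $\mathbb E|\xi_t|^3=O(1)$ and $\operatorname{Var}\xi_t=\Theta(1)$.

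Except with negligible probability, $S_t=\frac t2\lg k+\sum_{s\le t}\xi_s$ for all $t\le T_0$. We may therefore work with this walk. Its mean step is $\bar s=\frac12\lg k+O(1)$.

By Kolmogorov's maximal inequality, $|S_t-t\bar s|\le w\sqrt n$ for all $t\le T_0$, with probability $1-O(w^{-2})$. In that case the cap is not reached, and $\tau$ lies in
$$\mathcal T=\{t:|t\bar s-H|\le2w\sqrt n\}.$$
This set has $O(w\sqrt n/\lg k)$ members, each equal to $(1+o(1))T^*$.

Put $H_0=H-\frac12\lg k$. If $S_\tau\notin[H_0+2w,\ H-w]$, then $t=\tau$ satisfies
$$S_t\in[H_0,\,H_0+2w]\qquad\text{or}\qquad S_{t-1}\in(H_0-w-\xi_t,\,H_0).$$
Fix $t\in\mathcal T$. By Berry–Esseen, each of $S_t$ and $S_{t-1}$ lies in a given interval of length $a$ with probability $O((1+a)/\sqrt n)$. Since $\xi_t$ is independent of $S_{t-1}$, each of the two events has probability $O(w/\sqrt n)$. A union bound over $\mathcal T$ gives $O(w^2/\lg k)=o(1)$.

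Finally, $S_\tau\ge H_0+2w$ implies $S_{\tau+1}\ge H+2w-O(1)\ge H+w$. □

For either stopping time, $\tau$ or $\tau+1$, inequality (1) and Lemma 6(a) give
$$\sum_{\substack{R,R'\text{ far}\\R\cap R'\neq\emptyset}}\mathcal D(R)\mathcal D(R')\,\mathbb E[\mathbf 1_{\mathcal G}F_RF_{R'}]\le\sum_{z\ge1}n^{-\gamma z/2+o(z)}=o(1).\tag{8}$$
Disjoint pairs add at most $1$ to this sum, because $M(0)=1$.

**After $\tau$ executions.** Stop at $\tau$, and let $\mathcal E=\mathcal G\cap\{\tau\ge n,\ S\le H-w\}$. By Lemma 10, this event has probability $1-o(1)$. Let $\hat x$ be the adversary's guess, which we may take to be a function of the view. By (3) and Cauchy–Schwarz,
$$\Pr[\hat x\in R,\ \mathcal E]^2=\Big(\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{R\ni\hat x}\mathcal D(R)F_R\Big]\Big)^2\le\sum_{R\cap R'\ne\emptyset}\mathcal D(R)\mathcal D(R')\,\mathbb E[\mathbf 1_{\mathcal E}F_RF_{R'}].$$
By (8) and Lemma 6(c), the right side is at most $o(1)+2^{1-w}=o(1)$.

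**After $\tau+1$ executions.** Stop at $\tau+1$, and let $\mathcal E'=\mathcal G\cap\{\tau\ge n,\ S\ge H+w\}$. This event also has probability $1-o(1)$.

Lemma 5(b) eliminates the near sets $R'\neq R$. By (3), the expected number of consistent far sets on $\mathcal E'$ is
$$\sum_{R,R'\text{ far}}\mathcal D(R)\,\mathbb E[\mathbf 1_{\mathcal E'}2^{-S}F_RF_{R'}]\le2^{-w}\sum_{R,R'\text{ far}}\mathcal D(R)\mathcal D(R')\,\mathbb E[\mathbf 1_{\mathcal G}F_RF_{R'}].$$
By (8), this is at most $2^{-w}(1+o(1))=o(1)$. This proves Theorem 4. □

## A Proofs of Lemmas 1–4

**Lemma 1.** Let $\xi_j'$ be an independent copy of $\xi_j$. Then
$$|\mathbb Ee^{i\theta\xi_j}|^2=\mathbb E\cos\big(\theta(\xi_j-\xi_j')\big)\le1-2\Pr[\xi_j=0]\Pr[\xi_j\ne0]\,(1-\cos\theta).$$
By Fourier inversion, each point probability is at most
$$\psi(s)=\frac1{2\pi}\int_{-\pi}^\pi e^{-s(1-\cos\theta)}\,d\theta .$$
The bound $1-\cos\theta\ge2\theta^2/\pi^2$ gives $\psi(s)\le(2s)^{-1/2}$, which suffices for $s\ge1$. For $s\le1$, convexity gives $\psi(s)\le1-s(1-\psi(1))\le1-s/4\le(1+s/2)^{-1/2}$. □

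**Lemma 2.** We use a theorem of Darroch [8]: if a sum of independent Bernoulli variables has an integer mean, then that mean is a mode.

The tilted law proportional to $e^{sc}q(c)$ is again the law of such a sum. Its mean $a(s)$ satisfies $a'(0)=\sigma^2$ and $|a''|\le a'$. Hence $a(s)=\bar c+\sigma^2(s+O(s^2))$ for $|s|\le1$. The solution of $a(s_c)=c$ is therefore $s_c=y/\sigma+O(y^2/\sigma^2)$.

Darroch's theorem at $s_c$ and at $s_{c+1}$ gives
$$s_c\le\ln\frac{q(c)}{q(c+1)}\le s_{c+1},$$
which is the first claim.

Summing the first claim over the range $|y|\le\sigma^{1/4}$ accumulates an error of $O(\sigma^{-1/4})$. So on this range $q(c)$ is proportional to $(1+o(1))e^{-y^2/2}$. By Chebyshev's inequality the range has probability $1-o(1)$, which fixes the normalization. □

**Lemma 3.** Rio's inequality [18] states that, for $d\ge2$, $\|U+V\|_d^2\le\|U\|_d^2+(d-1)\|V\|_d^2$ whenever $U,V\in L^d$ and $\mathbb E[V\mid U]=0$. Apply it with $U=\mathbb E_xf$ and $V=f-\mathbb E_xf$. Then repeat on both terms, for each remaining $x$ in turn. □

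**Lemma 4.** Let $\mathcal F'$ be the part of $\mathcal F$ not yet partitioned, and suppose $|\mathcal F'|>2^{-n}|\mathcal F|$. Choose an inclusion-maximal set $C$ contained in at least $K^{-|C|}|\mathcal F'|$ members of $\mathcal F'$. The empty set qualifies, so such a $C$ exists. Remove those members as the next piece, which has the required size.

By maximality, for nonempty $Y$ disjoint from $C$, fewer than $K^{-|C|-|Y|}|\mathcal F'|$ members of $\mathcal F'$ contain $C\cup Y$. This is at most a $K^{-|Y|}$ fraction of the piece. □

## B Proof of Lemma 9

**The likelihood ratio.** Here $\bar c$, $\sigma$ and $y$ refer to $q^0$. Let $\Delta$ count the iterations in which $x^*$ has the smallest hash in $A\cup B_0\cup\{x^*\}$. In all other iterations, $p_j^0=p_j^1$. The variable $\Delta$ is binomial with mean $O(k/n)=o(1)$, so $\mathbb E\Delta^4=O(k/n)$.

Let $\mathcal E$ be the event that $\Delta\le k^{1/8}$ and the execution is typical for $B_0$. The means of $q^0$ and $q^1$ differ by at most $\Delta$. So $\mathcal E$ fails with negligible probability under both laws. Put
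$$\chi=\mathbf 1_{\mathcal E}\Big(\frac{q^1(c)}{q^0(c)}-1\Big),\qquad\zeta=\ln(1+\chi).$$

Let $q'$ be the law of the number of matches in the other $k-\Delta$ iterations. Its mean and variance are within $\Delta$ of $\bar c$ and $\sigma^2$. On $\mathcal E$, for $0\le i\le\Delta$, Lemma 2 gives
$$\frac{q'(c-i)}{q'(c)}=1+\frac{iy}\sigma+O\Big(\frac{\Delta^2\lambda^2}k\Big).$$
Each $q^b(c)$ is the average of $q'(c-i)$ over the number $i$ of matches in the $\Delta$ exceptional iterations. With $D=\sum_j(p_j^1-p_j^0)$, it follows that on $\mathcal E$,
$$\chi=\frac{Dy}\sigma+O\Big(\frac{\Delta^2\lambda^2}k\Big).\tag{9}$$
In particular $|\chi|=O(\lambda k^{-3/8})$, so $|\zeta|\le k^{-1/4}$.

**One iteration.** Let $u=|A\cup B_0|+m$. Then $\mathbb Ep_j^0=|I|/u$. Squaring $p_j^0$ has the same effect as doubling the number of hidden elements, so $\mathbb E(p_j^0)^2=|I|/(u+m)$. Hence
$$\mathbb E[p_j^0(1-p_j^0)]=\frac{|I|m}{u(u+m)}.$$
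There are two cases for the target.

- If $x^*\in A$, then $\mathbb E(p_j^1-p_j^0)^2$ is the probability that $x^*$ is smallest among $u+m$ elements, namely $1/(u+m)$.
- If $x^*\notin A$, then $p_j^1\in\{0,p_j^0\}$, so $\mathbb E(p_j^1-p_j^0)^2=\frac{|I|}{u+m}-\frac{|I|}{u+m+1}$.

Define
$$\nu=\frac{\mathbb E(p_j^1-p_j^0)^2}{\mathbb E[p_j^0(1-p_j^0)]}.$$
In both cases $\nu=\Theta(1/n)$, and in the first case $\nu=u/(|I|m)$.

**The moments.** Since $|\mathbb E(p_j^1-p_j^0)|=O(1/n)$ and $k=o(n)$,
$$\mathbb ED^2=(1+o(1))\,k\,\mathbb E(p_j^1-p_j^0)^2 .$$
By Hoeffding's inequality, $\sigma^2=(1+o(1))\,k\,\mathbb E[p_j^0(1-p_j^0)]$ except with negligible probability. Also $\mathbb E_{Q^0}[y^2\mid\omega]=1$ for regular $\omega$. All these quantities are polynomially bounded for regular $\omega$, so negligible events do not affect the estimates.

The main term of (9) thus has second moment $(1+o(1))\nu$ on $\mathcal E$. The error term has second moment $O(\lambda^4/(kn))=o(\nu)$. Therefore
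$$\mathbb E_{Q^0}\chi^2=(1+o(1))\nu,\qquad\mathbb E_{Q^0}\chi=Q^1(\mathcal E)-Q^0(\mathcal E)=\pm\mathsf{negl}.$$
Finally, $\zeta=\chi-(1+o(1))\chi^2/2$, and $\mathbb E_{Q^1}\zeta^a=\mathbb E_{Q^0}[(1+\chi)\zeta^a]$ for $a=1,2$. These identities give the stated means and variances. □
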